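# BELOW THE $1/\epsilon$ DEPTH BARRIER: GRAPH NEURAL NETWORKS FOR RANDOM SPARSE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shallow graph neural networks (GNNs) predict good solutions to large linear programs (LPs), although each prediction uses only a small neighborhood. Li et al. (2025) gave an average-case explanation: on most sparse binary LPs, depth $\tilde O(\epsilon^{-2})$ suffices for $(1+\epsilon)$-approximate primal and dual solutions, whatever the size. Their bound grows at least linearly with the density. Faster worst-case solvers are now known, but no worst-case guarantee can go below $\Omega(1/\epsilon)$, even with two non-zeros per row and column. We show that random instances escape this barrier. Depth $O\big(\epsilon^{-1}2^{-\sqrt{\log_2(1/\epsilon)}/6}\big)$ suffices for all but an exponentially small fraction of sparse binary LPs. The same holds for non-negative LPs with i.i.d. non-zero entries in $[1,\infty)$. For binary LPs we also prove the bound $O(\epsilon^{-1}\log(1/\epsilon))$ with an absolute constant, independent of the density and the aspect ratio. The main tool is an inequality between the height and the size of the Fourier components of a near-optimal solution on a random tree.

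## 1 INTRODUCTION

Learning to Optimize replaces or warm-starts a hand-designed solver with a model trained on typical instances. For linear programming, the usual model is a GNN on the bipartite graph with one node per row and per column of the constraint matrix, and one edge per non-zero entry.

The early expressiveness results for such networks use a depth that grows with the instance (Chen et al., 2023; Qian et al., 2024). For packing and covering LPs, polylogarithmic depth is enough (Li et al., 2024a). The closest work to ours is Li et al. (2025), who removed the dependence on the size by passing to the average case. They consider binary $m\times n$ matrices with $m=\alpha n$ rows and $\beta m$ ones. Their main theorem gives a constant-width GNN that is $(1+\epsilon)$-optimal on a $1-\eta$ fraction of these instances and has depth at most

$$\frac{10\gamma\beta\log(\gamma\alpha\beta)}{\epsilon^2},\qquad\text{where }\ \gamma\beta=2\beta+\log^2\frac{48\alpha\beta}{\eta\epsilon}+\frac1\alpha\log^2\frac{48\beta}{\eta\epsilon}.\tag{1}$$

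Their proof uses randomness to discard the dense rows and columns, and then runs a worst-case algorithm. A better subroutine would improve (1), but every such subroutine needs $\Omega(1/\epsilon)$ rounds (Lemma 1). Two questions remain. Do typical instances need asymptotically fewer layers than the worst instances of bounded degree? And must the depth depend on $\alpha$ and $\beta$ at all?

### 1.1 Our contributions

We answer both questions in Theorem 1.

- For fixed $\alpha,\beta$, depth $O\big(\epsilon^{-1}2^{-\sqrt{\log(1/\epsilon)}/6}\big)$ suffices. This lies below the worst-case lower bound by more than any power of $\log(1/\epsilon)$. It also covers random non-negative LPs, an extension that Li et al. (2025) left open.
- For binary LPs, depth $C\epsilon^{-1}\log(1/\epsilon)$ suffices for all $\alpha,\beta$, with an absolute constant $C$.

Both bounds are free of $\eta$, and the failure probability is exponentially small in $n$. Throughout, $\log$ has base 2.

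**Random Sparse LPs.** We study the pair

$$\max\{\mathbf 1^Tx: Ax\le\mathbf 1,\ x\ge0\},\qquad \min\{\mathbf 1^Ty: A^Ty\ge\mathbf 1,\ y\ge0\}.$$

The matrix $A$ has $n$ columns and $m=\lfloor\alpha n\rfloor$ rows. Its $\lfloor\beta m\rfloor$ non-zero positions form a uniformly random set. Their entries are i.i.d. from a law $\nu$ on $[1,\infty)$. The binary case $\nu=\delta_1$ is the model of Li et al. (2025). Such a matrix typically has zero columns, which make the primal unbounded. We therefore fix $x_j=0$ on zero columns and omit their dual constraints.

**Our Ideas.** The first bound rests on three observations about the random tree that a node sees.

- Observation 1: Averaging a solution over the data hidden behind a random $\delta$-fraction of the columns costs $O(\delta)$. It damps every Fourier component that involves many more than $1/\delta$ columns.
- Observation 2: The effect of a column and its whole subtree lies between the effect of deleting that column and the effect of making it a leaf. This forces tall Fourier components to branch, so their size is much larger than their height.
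- Observation 3: A solution can be made local at radius $O(L)$. The cost is $1/L$ times the norm of its components of height at least $L$.

**Remark 1.** Several ingredients are classical. The passage to a tree is the objective method (Aldous & Steele, 2004). Comparison with extreme boundary conditions is standard in correlation decay (Gamarnik et al., 2006). Noise operators and the spectral viewpoint follow Benjamini et al. (1999). Using monotonicity to bound a variance from below is in the spirit of Aizenman & Wehr (1990). Averages of local LP solutions appear in Kuhn et al. (2006) and Floréen et al. (2008). To our knowledge, Lemmas 5 and 6 and the resulting depth bounds are new.

## 2 LOCAL LP ALGORITHMS AND THEIR RELATION TO GNNS

### 2.1 Distributed algorithms for LPs

**The Model.** In a $d$-round distributed algorithm, each node computes its output from the data within distance $d$. The algorithm is *anonymous* if nodes have no identifiers. The depth-$d$ *view* of a node is the rooted tree of non-backtracking walks of length at most $d$ from it, labeled with node types and matrix entries.

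**Known Results.** Let $\Gamma_p$ and $\Gamma_d$ be the largest column and row sums of $A$. Kuhn et al. (2006) solve packing and covering LPs in $O(\epsilon^{-4}\log\Gamma_p\log\Gamma_d)$ rounds, or in $O(\epsilon^{-1}\log(m+n))$ rounds with randomness and large messages. Li et al. (2024b) obtain $O(\epsilon^{-2}\Gamma_d\log\Gamma_p)$ rounds, and this is the subroutine behind (1).

Among parallel solvers, Boob et al. (2019) reach the rate $\tilde O(1/\epsilon)$ for bounded row sparsity. Diakonikolas & Kornowski (2026) reach it without a sparsity assumption, using $O(\epsilon^{-1}\log n\log(mn/\epsilon))$ matrix-vector products. They also prove that deterministic methods need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products in the worst case. For random binary covering LPs, Arpino et al. (2023) study the optimal value and the integrality gap, but not locality.

### 2.2 Connection with GNNs

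An anonymous GNN starts from the node type and updates the feature of node $o$ by

$$h^{t+1}_o=\mathrm{UPD}_t\Big(h_o^t,\ \sum_{v\sim o}\mathrm{MSG}_t(h^t_v,A_{ov})\Big).$$

Its *depth* is the number of updates. Its *width* is the dimension of its features and messages.

The $\Omega(1/\epsilon)$ worst-case bound for distributed packing goes back to Bartal et al. (1997). For comparison with Theorem 1, we record it in our setting.

**Lemma 1.** *Suppose an anonymous GNN of depth $d$ returns a $(1+\epsilon)$-approximate primal solution for every binary LP with at most two ones in each row and column. Then $d\ge 1/(3\epsilon)-4$.*

*Proof.* Take an even $k\in\{d+3,d+4\}$, rows $1,\dots,2k$, and columns $c_t=\{t,t+1\}$ for $t<2k$. The optimum is $k$. The columns $c_{k-1}$ and $c_k$ have the same view, so they output the same value $z$.

Summing the constraints of the even rows gives $\mathbf 1^Tx\le k-1+2z$. Summing those of rows $2,4,\dots,k$ and $k+1,k+3,\dots,2k-1$ gives $\mathbf 1^Tx\le k-z$. Hence $\mathbf 1^Tx\le k-1/3$, and $\epsilon\ge1/(3k)$. □

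## 3 MAIN RESULT

**Theorem 1.** *Let $\alpha,\beta>0$ and $0<\epsilon\le1/2$, and let $\nu$ be a law on $[1,\infty)$. There are $c,n_0>0$ and an anonymous GNN of width 2, all independent of $n$, with the following properties. The GNN outputs feasible primal and dual solutions on every instance. For $n\ge n_0$, both are $(1+\epsilon)$-approximate with probability at least $1-e^{-cn}$. Its depth can be taken to be at most*

*(i) $\ C(\alpha,\beta,\nu)\cdot\epsilon^{-1}\,2^{-\sqrt{\log(1/\epsilon)}/6}$;*

*(ii) $\ C\cdot\epsilon^{-1}\log(1/\epsilon)$ in the binary case, where $C$ is an absolute constant.*

**Remark 2.** The theorem concerns expressive power. Our message and update maps are finite lookup tables. Their size is independent of $n$, but they are far larger than the explicit layers of Li et al. (2025). The constants $c$ and $n_0$ depend on $\alpha,\beta,\nu,\epsilon$.

This section proves (i), and Section 4 proves (ii). After rescaling $\epsilon$, it suffices to reach the ratio $1+O(\epsilon)$ with an absolute implied constant.

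### 3.1 Notation and properties of average instances

Write $r=\beta$ and $s=\alpha\beta$ for the mean row and column degrees. We may assume that $\nu$ is supported on powers of $1+\epsilon$: the network rounds each entry down to such a power and divides its primal output by $1+\epsilon$. Our depth bound uses $\nu$ only through a lower bound on $\mathbb E_\nu[1/A]$, which this rounding preserves.

**The Tree Model.** Let $p>0$ be small, and put $R=\lceil r/p\rceil$, $S=\lceil s/p\rceil$ and $\alpha_p=S/R$. Then $\alpha_p\to\alpha$ as $p\to0$. Let $\mathbb T$ be the infinite bipartite tree in which each row has $R$ edges and each column has $S$ edges.

Each edge independently gets the entry $0$ with probability $1-p$. Otherwise its entry is drawn from $\nu_p$, the finitely supported law obtained by conditioning $\nu$ on $[1,1/p]$.

Distances and adjacency refer to $\mathbb T$. Degrees, views and *clusters* (connected components) refer to the non-zero entries. Let $b_o=1$ if node $o$ has positive degree, and $b_o=0$ otherwise. Let $\mathcal B_\ell(o)$ be the $\sigma$-field generated by the entries of the edges with both ends within distance $\ell$ of $o$. Conditional expectations always mean integrating out the other entries.

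A *primal rule* assigns to each column $j$ a measurable function $x_j\in[0,b_j]$ of the entries. A *dual rule* assigns to each row $i$ a measurable function $y_i\in[0,1]$. Rules must commute with the type-preserving automorphisms of $\mathbb T$. A rule has *radius* $\ell$ if its value at $o$ is $\mathcal B_\ell(o)$-measurable. It is *feasible* if $(Ax)_i\le1$ at all rows, or $(A^Ty)_j\ge b_j$ at all columns, respectively. Define

$$\begin{aligned}
\operatorname{val}(x)&=\mathbb E x_j,&\qquad \Phi(x)&=\operatorname{val}(x)-\alpha_p\,\mathbb E\big((Ax)_i-1\big)_+,\\
\operatorname{val}(y)&=\alpha_p\,\mathbb E y_i,& \Psi(y)&=\operatorname{val}(y)+\mathbb E\big(b_j-(A^Ty)_j\big)_+ .
\end{aligned}$$

The automorphisms act transitively on edges. So every equivariant edge function $F$ satisfies

$$\mathbb E\sum_{i\sim j}F_{ij}=\alpha_p\,\mathbb E\sum_{j\sim i}F_{ij}.\tag{2}$$

Taking $F_{ij}=A_{ij}x_jy_i$ gives weak duality: $\operatorname{val}(x)\le\operatorname{val}(y)$ for feasible rules.

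The next lemma, proved in Appendix A, reduces Theorem 1 to the construction of rules.

**Lemma 2.** *Let $\ell\ge1$ and $v>0$ be independent of $p$. Suppose that for all small $p$ there are feasible rules of radius $\ell$ with $\operatorname{val}(x)\ge v$ and $\operatorname{val}(y)\le(1+O(\epsilon))\operatorname{val}(x)$. Then some GNN of depth $\ell+2$ has the properties in Theorem 1, with ratio $1+O(\epsilon)$.*

**Lemma 3.** *Rules $x,y$ of radius $\ell$ can be turned into feasible rules $x',y'$ of radius $\ell+2$ with $\operatorname{val}(x')\ge\Phi(x)$ and $\operatorname{val}(y')\le\Psi(y)$. This remains true if $x$ and $y$ may exceed $1$.*

*Proof.* Divide $x_j$ by the maximum of $1$ and all $(Ax)_i$ with $A_{ij}>0$. The result is feasible. Since non-zero entries are at least $1$, we have $x'_j\le1$ and

$$x_j-x_j'\le\sum_{i:(Ax)_i>1}A_{ij}x_j\big(1-1/(Ax)_i\big).$$

Now apply (2).

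For the dual, each column splits its deficit $(b_j-(A^Ty)_j)_+$ equally among its rows with non-zero entries. Each row adds what it receives to $y_i$ and truncates at $1$. The result is feasible, and (2) bounds its value. □

**Sandwiched Functions.** Fix a root $o$, which may be a row or a column. The columns other than $o$ form a forest $\mathcal C$ under the ancestor relation. For $u\in\mathcal C$ we write:

- $|u|$ for its level in $\mathcal C$, starting from $1$;
- $T_u$ for the set of $u$ and its descendants in $\mathcal C$;
- $\xi_u$ for the vector of entries of column $u$;
- $a_u$ for the entry on the edge from $u$ toward $o$;
- $\sigma_u=(-1)^k$, where $k$ counts the columns other than $u$ on the path from $u$ to $o$, including $o$ if it is a column.

A bounded function $g$ of the entries is *sandwiched* if, for each $u\in\mathcal C$, there are functions $g^-,g^+$ such that almost surely:

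1. $\sigma_ug^-\le\sigma_ug\le\sigma_ug^+$.
2. $g^-$ does not depend on $(\xi_v)_{v\in T_u}$, and $g=g^-$ when $a_u=0$.
3. $g^+$ depends on $(\xi_v)_{v\in T_u}$ only through $a_u$, and $g=g^+$ when all other entries of $\xi_u$ vanish.

Call $K\subseteq\mathcal C$ *closed* if it contains the ancestors of its elements. Let $\mathbb E_K$ denote conditional expectation given $(\xi_u)_{u\in K}$, and also given $\xi_o$ if $o$ is a column.

Averages of sandwiched functions are sandwiched. If $g$ is sandwiched and $K$ is closed, then $\mathbb E_Kg$ is sandwiched too. Indeed, use $\mathbb E_Kg^\pm$ when $u\in K$, and use $\mathbb E_Kg$ for both bounds when $u\notin K$.

The vectors $\xi_u$ are independent. So $g$ has an orthogonal Hoeffding decomposition $g=\sum_Jg_J$ over finite $J\subset\mathcal C$. Here $g_J$ depends only on $(\xi_u)_{u\in J}$ and possibly $\xi_o$, and has mean zero in each $\xi_u$ with $u\in J$. For a finite closed set $U$, let $w(U)$ be the sum of $\|g_J\|_2^2$ over all $J$ whose ancestral closure is $U$. Then

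$$\|\mathbb E_Kg\|_2^2=\sum_{U\subseteq K}w(U)\qquad\text{for closed }K.\tag{3}$$

Put $I(g)=\sum_Uw(U)|U|$ and $Q=\lceil e^s\rceil+1$. For small $p$ we have $(1-p)^{-S}\le Q$.

**Lemma 4.** *Let $g$ be sandwiched and $u\in\mathcal C$. Let $K\subseteq\mathcal C\setminus T_u$ be closed and contain all proper ancestors of $u$. Then*

$$\sum_{U:\ u\in U,\ U\setminus T_u\subseteq K}w(U)\ \le\ Q\sum_{U:\ u\text{ a leaf of }U,\ U\setminus T_u\subseteq K}w(U).$$

*Proof.* Let $h=\mathbb E_{K\cup T_u}g$, which is sandwiched. Condition on the variables that $\mathbb E_K$ retains. By (3), the two sums are the expectations of $\operatorname{Var}(h)$ and of $\operatorname{Var}(\mathbb E[h\mid\xi_u])$.

Under this conditioning $h^-$ is constant, and $\rho=|h^+-h^-|$ is a function of $a_u$. Properties 1 and 2 give

$$\operatorname{Var}(h)\le\mathbb E(h-h^-)^2\le p\,\mathbb E_{\nu_p}\rho^2.$$

The variable $X=\mathbb E[h\mid\xi_u]$ equals $h^-$ when $a_u=0$. It equals $h^+$ when $a_u$ is the only non-zero entry of $\xi_u$. For an independent copy $X'$,

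$$\operatorname{Var}(X)=\tfrac12\mathbb E(X-X')^2\ge(1-p)\cdot p(1-p)^{S-1}\,\mathbb E_{\nu_p}\rho^2.\qquad□$$

Markov's inequality bounds the weight of the components with at least $L$ levels by $I(g)/L$. The key lemma improves this bound for sandwiched functions.

**Lemma 5.** *If $g$ is sandwiched and $I(g)<\infty$, then for every integer $L\ge1$,*

$$\big\|g-\mathbb E[g\mid\mathcal B_{2L}(o)]\big\|_2^2\le10Q\cdot\frac{I(g)}L\cdot2^{-\sqrt{\log L}/2}.$$

*Proof.* We use the usual long-path decomposition. In each finite closed $U$, join every non-leaf to one child that leads to a deepest descendant. This partitions $U$ into downward paths. The height of a node in $U$ equals the number of nodes below it on its path.

Let $N_U(t)$ count the nodes on paths with at least $t$ nodes, and put $N(t)=\sum_Uw(U)N_U(t)$. Thus $N(1)=I(g)$. We first prove that for integers $1\le D\le\Lambda$,

$$N(4\Lambda)\le\tfrac23\Big(N(D)+\sqrt{QD/\Lambda}\;N(1)\Big).\tag{4}$$

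*Step 1: a test function.* Let $u\in U$ have a $\Lambda$-th ancestor $a$ in $\mathcal C$. Let $n_U(u)$ be the number of nodes of $U\cap T_a$ at level $|u|$. Set $\pi_U(u)=1/n_U(u)$ if $U\cap(T_a\setminus T_u)$ has no node at level $|u|+D$. In all other cases set $\pi_U(u)=0$.

For such a $u$, draw $z$ uniformly from $[0,1]$. Form a closed set $K$ by deleting from $\mathcal C$:

- the set $T_u$;
- all nodes of $T_a$ at levels at least $|u|+D$;
- the set $T_v$, independently with probability $1-z$, for each $v\in T_a\setminus\{u\}$ at level $|u|$.

Since $\int_0^1z^{k-1}dz=1/k$, every closed $U\ni u$ satisfies $\Pr[U\setminus T_u\subseteq K]=\pi_U(u)$. Average Lemma 4 over $K$ and sum over $u$:

$$\sum_Uw(U)\sum_{u\in U}\pi_U(u)\le Q\sum_Uw(U)\sum_{u\text{ leaf of }U}\pi_U(u).\tag{5}$$

*Step 2: the leaves.* If $u$ is a leaf with $\pi_U(u)>0$, then its $\Lambda$-th ancestor $a$ has height in $[\Lambda,\Lambda+D-1]$. The leaves that share this $a$ contribute at most $1$ in total. A path contains at most $D$ nodes with such a height, and contains none unless it has more than $\Lambda$ nodes. Hence the right side of (5) is at most $QD\,N(1)/\Lambda$.

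*Step 3: the long paths.* Call a path *long* if it has at least $4\Lambda$ nodes. Call $u$ *good* if it lies on a long path $P$, its $\Lambda$-th ancestor lies on $P$, and $\pi_U(u)>0$. Let $G_U$ be the number of good nodes.

The top $\Lambda$ nodes of the long paths number at most $N_U(4\Lambda)/4$. Suppose that another node $u$ of a long path $P$ is not good. Then some node at level $|u|+D$ lies in a branch that leaves $P$ at a node $c$ with $1\le|u|-|c|\le\Lambda$. The path $P'$ that starts this branch reaches its deepest level, so $|P'|\ge|u|-|c|+D$. Charge $u$ to $P'$.

A charged path has more than $D$ nodes. It is charged at most $\min(|P'|,\Lambda)$ times, because it determines $c$ and $P$. So the long paths receive at most $N_U(4\Lambda)/4$ charges, and the other paths receive at most $N_U(D)-N_U(4\Lambda)$. Therefore

$$G:=\sum_Uw(U)G_U\ge\tfrac32N(4\Lambda)-N(D).$$

Moreover, $\sum_{u\text{ good}}n_U(u)\le|U|$. Indeed, a node $v$ counted by $n_U(u)$ determines $u$: it is the node at level $|v|$ on the path through the $\Lambda$-th ancestor of $v$. By Cauchy–Schwarz, (5) and Step 2,

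$$G^2\le\Big(\sum_Uw(U)\sum_{u\text{ good}}n_U(u)\Big)\Big(\sum_Uw(U)\sum_{u\text{ good}}\frac1{n_U(u)}\Big)\le\frac{QD}\Lambda N(1)^2.$$

This proves (4).

*Step 4: iteration.* Let $t_0=1$ and $t_{k+1}=4^{k+1}Qt_k$. Applying (4) with $D=t_k$ and $\Lambda=4^kQt_k$ gives

$$(3/2)^{k+1}N(t_{k+1})\le(3/2)^kN(t_k)+(3/4)^kN(1).$$

So $N(t_k)\le5(2/3)^kN(1)\le5\cdot2^{-k/2}N(1)$.

We have $\log t_k=k^2+k\log(2Q)$. Hence the largest $k$ with $t_k\le L$ satisfies $k>\sqrt{\log L}-1-\frac12\log(2Q)$. It follows that

$$N(L)\le10Q\,2^{-\sqrt{\log L}/2}N(1).$$

A component $g_J$ whose closure has fewer than $L$ levels is $\mathcal B_{2L}(o)$-measurable. Every other closure $U$ has $N_U(L)\ge L$. So the squared error is at most $N(L)/L$. □

### 3.2 Construction of the GNN

Algorithm 1 constructs the rules, and Lemma 2 converts them into a network. It is a one-time construction on $\mathbb T$, and only the radius of its output affects the depth. Write $[t]=\min(1,\max(0,t))$.

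> **Algorithm 1:** Construction of the local rules
>
> **Parameters:** $0<\delta\le1/2$ and an integer $L\ge1$.
>
> 1. **Regularize.** Take the rules given by Claim 1, which solve
> $$x_j=\big[(b_j-(A^Ty)_j)/\delta\big],\qquad y_i=\big[((Ax)_i-1)/\delta\big].\tag{6}$$
> 2. **Smooth.** Erase each column of $\mathbb T$ independently with probability $\delta$. At each remaining node, take the conditional expectation of its value given the columns in its component of the remaining tree. At erased columns use $0$. Let $\tilde x,\tilde y$ be the averages of these values over the erasures.
> 3. **Localize.** For a rule $z$ and adjacent nodes $o,v$, put
> $$z_o^v=\frac1L\sum_{t=L}^{2L-1}\mathbb E[z_o\mid\mathcal B_{2t+1}(v)].$$
> Set $\hat x_j=\min_{i\sim j}\tilde x_j^{\,i}$ and $\hat y_i=\max_{j\sim i}\tilde y_i^{\,j}$.
> 4. **Repair** $\hat x,\hat y$ by Lemma 3.

The output has radius $4L+2$. Rules at least as good can be computed by a finite LP, since the feasible rules of a given radius form a polytope.

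### 3.3 Correctness

**Claim 1.** *There are rules $x,y$ that satisfy (6) almost surely and whose value at each node is sandwiched with that node as root. They satisfy $\Psi(y)-\Phi(x)\le(1+\alpha_p)\delta$.*

*Proof.* *Existence.* For $z=(x,y)$ put $\mathcal Jz=(A^Ty,-Ax)$. Starting from $z^0=0$, iterate

$$z^{t+1}=\big[(1-\tau\delta)z^t-\tau\mathcal Jz^t+\tau(b,-\mathbf 1)\big].$$

The operator $\mathcal J$ is bounded and skew-adjoint on two Hilbert spaces. One is $\ell^2(\mathbb T)$, for each fixed $A$, with a bound independent of $A$. The other, by (2), is the space of equivariant assignments with squared norm $\mathbb Ex_j^2+\alpha_p\mathbb Ey_i^2$. On both,

$$\|(1-\tau\delta)\mathrm{Id}-\tau\mathcal J\|^2\le(1-\tau\delta)^2+\tau^2\|\mathcal J\|^2\le q^2$$

for some $q<1$, once $\tau>0$ is small.

Clipping is 1-Lipschitz. So the iterates converge geometrically in the second space, and hence almost surely at every node. Define $z=\limsup_tz^t$. The fixed-point equation is equivalent to (6). The value at a node depends only on its cluster.

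*The gap.* Write $c_j=b_j-(A^Ty)_j$ and $e_i=(Ax)_i-1$. By (2),

$$\Psi(y)-\Phi(x)=\mathbb E\big((c_j)_+-x_jc_j\big)+\alpha_p\mathbb E\big((e_i)_+-y_ie_i\big).$$

The bound follows because $t_+-t[t/\delta]\le\delta$ for every real $t$.

*The sandwich.* Fix a root $o$ and a column $u\ne o$. Let $i$ be the row next to $u$ on the path to $o$. Let $A'$ arise from $A$ by zeroing a specified set of entries of column $u$. The law of $A'$ is absolutely continuous with respect to that of $A$. So almost surely its iterates also converge, to a solution $z'$ of (6).

Only finitely many coefficients change, so the two sequences of iterates satisfy

$$\|z'^{\,t+1}-z^{t+1}\|_{\ell^2}\le q\|z'^{\,t}-z^t\|_{\ell^2}+\text{const}.$$

By Fatou's lemma, $\Delta=z'-z$ lies in $\ell^2(\mathbb T)$. Put $f=A'_{iu}x'_u-A_{iu}x_u$.

Clipping is non-decreasing and 1-Lipschitz. So (6) gives, at all rows $k$ and all columns $j\ne u$,

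$$\Delta_k\,(A'x'-Ax)_k\ge\delta\Delta_k^2,\qquad-\Delta_j\sum_kA_{kj}\Delta_k\ge\delta\Delta_j^2.$$

Take a node $v$ on the path from $i$ to $o$. Cut the edge from $v$ toward $u$, and sum these inequalities over the side containing $v$. The sums converge absolutely, and the two terms of every internal edge cancel. Only the term of the cut edge remains. Writing $v^-$ for the predecessor of $v$ on the path, we obtain

$$\delta\Delta_v^2\le\begin{cases}f\Delta_i&\text{if }v=i,\\-A_{v^-v}\Delta_{v^-}\Delta_v&\text{if }v\text{ is a column},\\ A_{vv^-}\Delta_{v^-}\Delta_v&\text{if }v\ne i\text{ is a row}.\end{cases}$$

By induction along the path, $\Delta_o$ is zero or has the sign of $\sigma_uf$.

Let $g^-$ be the value at $o$ after zeroing $A_{iu}$. For this change, $f\le0$.

Let $g^+$ be the value at $o$ after zeroing all other entries of column $u$. For this change, $f\ge0$. Indeed, $f<0$ would give $A_{iu}>0$ and $y_i'\le y_i$. Then $x'_u=[(1-A_{iu}y'_i)/\delta]\ge x_u$, which contradicts $f<0$.

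This proves property 1. Properties 2 and 3 hold because the value at $o$ depends only on its cluster. □

**Claim 2.** *We have $\Phi(\tilde x)\ge\Phi(x)-\delta$ and $\Psi(\tilde y)\le\Psi(y)+\delta$. The functions $\tilde x_j,\tilde y_i$ are sandwiched, and $I(\tilde x_j),I(\tilde y_i)\le1/\delta$.*

*Proof.* Fix the erased set. Adjacent remaining nodes condition on the same columns, and these include the entry between them. So the new value of $(Ax)_i$ is at most a conditional expectation of the old one. At a remaining column, the new value of $(A^Ty)_j$ equals a conditional expectation of the old one.

By Jensen's inequality, the expected penalties at remaining nodes do not grow. Their expected values are unchanged. An erased column loses at most $1$ in value and has deficit at most $1$. Averaging over the erasures, with Jensen's inequality again, gives the first statement.

Up to a factor $1-\delta$ at columns, the smoothed version of $g\in\{x_j,y_i\}$ is an average of functions $\mathbb E_Kg$ with $K$ closed. It is therefore sandwiched. A closed set $U$ lies in $K$ with probability $(1-\delta)^{|U|}$. So its weight is multiplied by at most $(1-\delta)^{2|U|}$. Finally, $k(1-\delta)^{2k}\le1/\delta$ for all $k$, and $\sum_Uw(U)\le1$. □

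**Claim 3.** *Applied to any rules $x,y$, Step 3 of Algorithm 1 gives rules of radius $4L$ with*

$$(A\hat x)_i\le\frac1L\sum_{t=L}^{2L-1}\mathbb E[(Ax)_i\mid\mathcal B_{2t+1}(i)],\qquad(A^T\hat y)_j\ge\frac1L\sum_{t=L}^{2L-1}\mathbb E[(A^Ty)_j\mid\mathcal B_{2t+1}(j)].\tag{7}$$

*For $z\in\{x,y\}$, we have $|\mathbb E\hat z_o-\mathbb Ez_o|\le L^{-1}\|z_o-\mathbb E[z_o\mid\mathcal B_{2L}(o)]\|_2$.*

*Proof.* The inequalities (7) follow from $\hat x_j\le x_j^i$ and $\hat y_i\ge y_i^j$. Define

$$M_t=\mathbb E[z_o\mid\mathcal B_{2t}(o)],\qquad d_{t,v}=\mathbb E[z_o\mid\mathcal B_{2t+1}(v)]-M_t,\qquad Z_v=\sum_{t=L}^{2L-1}d_{t,v}.$$

Then $z_o^v=L^{-1}\sum_tM_t+Z_v/L$, and so

$$|\mathbb E\hat z_o-\mathbb Ez_o|\le L^{-1}\,\mathbb E\max_{v\sim o}|Z_v|.\tag{8}$$

The field $\mathcal B_{2t+1}(v)$ extends $\mathcal B_{2t}(o)$ by the next two layers of edges in the branch of $v$. For different $v$ these extensions are independent, and together they give $\mathcal B_{2t+2}(o)$. So the $d_{t,v}$ are the projections of $M_{t+1}-M_t$ onto mutually orthogonal subspaces. They are also martingale differences in $t$. Consequently,

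$$\mathbb E\max_vZ_v^2\le\sum_{t,v}\mathbb Ed_{t,v}^2\le\sum_t\mathbb E(M_{t+1}-M_t)^2\le\|z_o-M_L\|_2^2.\qquad□$$

*Proof of Theorem 1(i).* Set

$$v=\tfrac12se^{-r-s}\,\mathbb E_\nu[1/A],\qquad\delta=\frac{\epsilon v}{10+4\alpha},\qquad L=\Big\lceil3Q\,\delta^{-1}2^{-\sqrt{\log(1/\delta)}/6}\Big\rceil.$$

None of these depends on $p$, and $\sqrt{\log L}\ge\sqrt{\log(1/\delta)}-1/6$. By Claims 2 and 3 and Lemma 5, localization changes $\mathbb E\tilde x_j$ and $\mathbb E\tilde y_i$ by at most

$$\Big(\frac{10Q\,2^{-\sqrt{\log L}/2}}{\delta L^3}\Big)^{1/2}\le\Big(\frac{10\cdot2^{1/12}}{27Q^2}\Big)^{1/2}\delta\le\delta.$$

By (7) and Jensen's inequality, it does not increase the expected penalties. Adding the losses of the first three steps, the repaired rules satisfy, for small $p$,

$$\operatorname{val}(y')-\operatorname{val}(x')\le(4+2\alpha_p)\delta\le\epsilon v/2.$$

Now consider the feasible rule that sets $x_j=1/A_{ij}$ when $A_{ij}$ is the only non-zero entry of its row and column, and $x_j=0$ otherwise. Its value is $Sp(1-p)^{R+S-2}\,\mathbb E_{\nu_p}[1/A]$, which is at least $v$ for small $p$. Weak duality gives $\operatorname{val}(y')\ge v$.

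Hence $\operatorname{val}(x')\ge v/2$ and $\operatorname{val}(y')\le(1+\epsilon)\operatorname{val}(x')$. Lemma 2 gives a GNN of depth $4L+4$. Since $\delta\le\epsilon$, this has the form stated in (i). □

## 4 A DEPTH BOUND FOR ALL DENSITIES AND ASPECT RATIOS

In this section the entries are binary. The constant in (i) grows with the degrees. To avoid this, we replace the variance in Claim 3 by an entropy, and we localize only the side of the LP with fewer nodes.

**Lemma 6.** *Let $z$ be a rule with $z_o\le b_o$. Put $\mu=\mathbb Ez_o>0$ and $\kappa=\mathbb Eb_o$. Then Step 3 of Algorithm 1 gives*

$$|\mathbb E\hat z_o-\mu|\le\frac{14\mu\ln(e\kappa/\mu)}L.$$

*Proof.* Keep the notation of Claim 3, and write $\mathbb E_t$ for expectation given $\mathcal B_{2t}(o)$. Put $H=\mu\ln(\kappa/\mu)$. By Taylor's theorem,

$$B(Y,M):=Y\ln(Y/M)-Y+M\ge\frac{(Y-M)^2}{2\max(Y,M)}.$$

Let $B_{t,v}=B(M_t+d_{t,v},M_t)$, with value $0$ when $M_t=0$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applying this to the density $M_{t+1}/M_t$, given $\mathcal B_{2t}(o)$, yields

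$$\sum_{t,v}\mathbb EB_{t,v}\le\mathbb E[M_{2L}\ln M_{2L}]-\mathbb E[M_L\ln M_L]\le H.$$

The last step uses $M_{2L}\le1$ and Jensen's inequality on the event $b_o=1$.

Write $d_{t,v}=d'_{t,v}+d''_{t,v}$, where the two terms are the $\mathbb E_t$-centered versions of $d_{t,v}\mathbf 1\{d_{t,v}\le M_t\}$ and $d_{t,v}\mathbf 1\{d_{t,v}>M_t\}$. The Taylor bound gives

$$\mathbb E_t(d'_{t,v})^2\le4M_t\,\mathbb E_tB_{t,v},\qquad\mathbb E|d''_{t,v}|\le8\,\mathbb EB_{t,v}.$$

So the terms $d''$ contribute at most $8H$ to $\mathbb E\max_v|Z_v|$.

Let $Z'=(\sum_td'_{t,v})_v$, with Euclidean norm $|Z'|$, and let $W=\sum_{t,v}\mathbb E_t(d'_{t,v})^2$. We use the stopping argument of Burkholder & Gundy (1970). Stop the vector martingale just before its predictable variation exceeds $a^2$. This gives

$$\Pr[|Z'|>a]\le\Pr[W>a^2]+a^{-2}\,\mathbb E\min(W,a^2).$$

Integrating over $a>0$ gives $\mathbb E|Z'|\le3\,\mathbb E\sqrt W$.

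For $M^*=\max_{L\le t<2L}M_t\le b_o$, Doob's inequality gives $\Pr[M^*>a]\le\min(\kappa,\mu/a)$. Hence $\mathbb EM^*\le\mu+H$. Since $W\le4M^*\sum_{t,v}\mathbb E_tB_{t,v}$, Cauchy–Schwarz gives $\mathbb E|Z'|\le6\sqrt{(\mu+H)H}$.

Thus $\mathbb E\max_v|Z_v|\le14(\mu+H)$, and (8) finishes the proof. □

Lemma 6 is useful unless the optimum is very small. In that case degrees alone determine good solutions. Put $\kappa^*=1-e^{-s}$ if $s\ge r$, and $\kappa^*=\alpha(1-e^{-r})$ if $s<r$. The next lemma is proved in Appendix B.

**Lemma 7.** *With absolute constants, one of the following holds for all small $p$.*

*(a) Some feasible primal rule of radius 3 has value at least $c\epsilon^6\kappa^*$.*

*(b) There are rules $x,y$ of radius 3 such that $x$ is feasible, $\operatorname{val}(x)$ stays bounded away from $0$ as $p\to0$, and $\Psi(y)\le(1+O(\epsilon))\operatorname{val}(x)$.*

*Proof of Theorem 1(ii).* In case (b), apply Lemmas 3 and 2. In case (a), take $L=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$.

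Suppose $s\ge r$. Over primal rules of radius $4L$, solve the finite LP

$$V=\max\{\operatorname{val}(x):\ \mathbb E[(Ax)_i\mid\mathcal B_{4L-1}(i)]\le1\}.$$

By (a), $V\ge c\epsilon^6\kappa^*$. The multipliers form a non-negative equivariant function $y$ of radius $4L-1$. By (2), the Lagrangian is $\operatorname{val}(y)+\mathbb E\,x_j(1-(A^Ty)_j)$. Since $A^Ty$ has radius $4L$, its maximum over $x$ is $\Psi(y)$. Strong duality gives a $y$ with $\Psi(y)=V$, which we repair by Lemma 3.

Now localize an optimal $x$. By (7) and the tower property, $\hat x$ is feasible. We have $\kappa=\mathbb Eb_j\to\kappa^*$ as $p\to0$. So Lemma 6 gives, for a large enough absolute $C$,

$$\operatorname{val}(\hat x)\ge V\big(1-14\ln(e\kappa/V)/L\big)\ge(1-\epsilon)V.$$

Suppose $s<r$. Over dual rules of radius $4L$ with $y_i\le b_i$, solve

$$V=\min\{\operatorname{val}(y):\ \mathbb E[(A^Ty)_j\mid\mathcal B_{4L-1}(j)]\ge b_j\}.$$

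This LP is feasible, as $y_i=b_i$ shows. Its multipliers $x\ge0$ have radius $4L-1$ and may be taken to vanish at zero columns. The minimum of the Lagrangian over $y$ is $\Phi(x)$. So $V=\max_x\Phi(x)\ge c\epsilon^6\kappa^*$.

Repair an optimal $x$ and localize an optimal $y$. By (7), $\hat y$ is feasible. Here $\kappa=\mathbb Eb_i$ satisfies $\alpha_p\kappa\to\kappa^*$, so Lemma 6 gives

$$\operatorname{val}(\hat y)\le V\big(1+14\ln(e\alpha_p\kappa/V)/L\big)\le(1+\epsilon)V.$$

In both cases Lemma 2 gives a GNN of depth at most $4L+4$. □

## 5 CONCLUSION

Random sparse packing and covering LPs can be solved with asymptotically fewer GNN layers than worst-case LPs of degree two. For binary instances, the depth can also be made independent of the density and the aspect ratio.

We do not know the optimal average-case depth. The paths of Lemma 1 occur as components with density $e^{-O(k)}$, which gives only a logarithmic lower bound. It remains open whether depth $O(\epsilon^{-1+c})$ is possible for some $c>0$, and whether our bounds can be attained with small update networks.

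## A PROOF OF LEMMA 2

**From rules to views.** Replace the value at each node by its conditional expectation given the node's cluster and the entries in it. Expected values are unchanged. Feasibility is preserved, because the nodes in one constraint share a cluster.

The new value depends only on the part of the cluster within distance $\ell$. By equivariance, it is a function of the depth-$\ell$ view.

Call a depth-$t$ view *admissible* if it has positive probability on $\mathbb T$. Equivalently, its entries lie in the support of $\nu_p$, and its rows and columns at depth less than $t$ have degrees at most $R$ and $S$. There are finitely many admissible views of each depth.

On a finite instance, a node outputs the rule's value if its depth-$(\ell+2)$ view is admissible. Otherwise it outputs the default $x_j=0$ or $y_i=1$.

**Feasibility.** If a row has a neighbor with non-zero output, then its own depth-$(\ell+1)$ view is admissible. The rule satisfies the constraint on that view, and defaults only decrease $x$.

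A non-zero column with a defaulting neighbor is covered by that neighbor. If it has no such neighbor, then its depth-$(\ell+1)$ view is admissible, and the rule covers it.

**The network.** We use sum coding, as in Xu et al. (2019). After $t$ layers, a node stores an integer naming its depth-$t$ view, or a code for "inadmissible". Let $\Delta=\max(R,S)$. Number the finitely many pairs (entry, code), treating all unsupported entries as one symbol. Pair number $k$ sends the message $((\Delta+1)^k,1)$.

The sum of the messages reveals the degree. If the degree is at most $\Delta$, it also reveals the multiset of pairs. This multiset determines the depth-$(t+1)$ view. Indeed, the branch through a neighbor is that neighbor's view minus the branch leading back, and the latter is known by induction on the depth.

All maps are therefore finite tables, preceded by clipping and by the rounding of entries. In the binary case they are exactly representable by ReLU networks.

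**Approximation.** Consider the Galton–Watson tree in which columns have $\mathrm{Poi}(s)$ children, rows have $\mathrm{Poi}(r)$ children, and entries are i.i.d. from $\nu$. By the Poisson approximation, the depth-$(\ell+2)$ view on $\mathbb T$ converges in total variation to the view on this tree as $p\to0$. The view of a given node of the finite instance has the same limit as $n\to\infty$.

All outputs lie in $[0,1]$. So we can fix $p$ such that, for large $n$, the means of $\mathbf 1^Tx/n$ and $\mathbf 1^Ty/n$ are within $\epsilon v/4$ of $\operatorname{val}(x)$ and $\operatorname{val}(y)$.

Inserting or deleting one edge can change a node's output only if its view is admissible before or after the change. Such a node is joined to an endpoint of the edge by a path of length at most $\ell+1$. Without that edge, all nodes on this path have degree at most $\Delta$. So at most $2\sum_{t\le\ell+1}\Delta^t$ outputs change.

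Expose the non-zero positions and their entries one at a time, in random order. Two outcomes of one step can be coupled so that the final instances differ by at most four insertions and deletions. By Azuma's inequality, both objectives are within $\epsilon vn/4$ of their means with probability at least $1-e^{-cn}$, for large $n$.

On this event $\mathbf 1^Ty\le(1+O(\epsilon))\mathbf 1^Tx$. Weak duality completes the proof. □

## B PROOF OF LEMMA 7

The rules below are bounded functions of degrees and have radius at most 3. We compute their limiting values as $p\to0$, on the Poisson tree of Appendix A. Here a neighbor means a node joined by a non-zero entry, and densities are counted per column. The letter $c$ denotes positive absolute constants.

In each case we define an integer $k\ge1$. We call it *large* if $k\ge C_1\epsilon^{-3}$. The absolute constant $C_1$ is chosen so that $k^2e^{-c\epsilon^2k}\le\epsilon$ for all large $k$. We prove (b) when $k$ is large, and (a) otherwise.

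**Case $s\ge r$.** A column has $\mathrm{Poi}(\mu_t)$ neighbors of degree at least $t$, where

$$\mu_t=s\Pr[1+\mathrm{Poi}(r)\ge t].$$

Comparing Poisson probabilities term by term gives $\mu_{t+1}\le(r/t)\mu_t$. Let $k$ be the least integer with $k\ge r$ and $\mu_{k+1}\le k$. Then for $d\ge0$,

$$\mu_{k+1+d}\le\min(k,s)\prod_{t=1}^d\frac k{k+t}\le\min(k,s)\,e^{-d^2/(2k+2d)}.$$

Set $x_j=1/(k+d)$ at non-zero columns with no neighbor of degree above $k+d$, and $x_j=0$ elsewhere. This rule is feasible, and its value is at least $(\kappa^*-\mu_{k+1+d})/(k+d)$. With $d=10k$ the value is at least $\kappa^*/(22k)$. This gives (a) unless $k$ is large.

Let $k$ be large. Then $\mu_k\ge ck$. If $k>\lceil r\rceil$, this follows from the minimality of $k$. If $k=\lceil r\rceil$, it follows from

$$\mu_k\ge(k-1)\Pr[\mathrm{Poi}(k-1)\ge k-1].$$

In particular $s\ge ck$. So the choice $d=\lceil\epsilon k\rceil$ gives $\operatorname{val}(x)\ge1/((1+O(\epsilon))k)$.

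Set $y_i=1/((1-\epsilon)\mu_k)$ on rows of degree at least $k$, and $y_i=0$ elsewhere. These rows have density at most $\mu_k/k$. By the Chernoff bound, a column has a deficit with probability at most $e^{-\epsilon^2\mu_k/2}$. Thus $\Psi(y)\le(1+O(\epsilon))/k$, which gives (b).

**Case $s<r$.** A row has $\mathrm{Poi}(\mu_t)$ neighbors of degree at most $t$, where now

$$\mu_t=r\Pr[1+\mathrm{Poi}(s)\le t].$$

Here $\mu_0=0$ and $\mu_t\le(t/s)\mu_{t+1}$. Let $k$ be the largest integer in $[1,\lceil s\rceil]$ with $\mu_{k-1}\le k$.

If $k<\lceil s\rceil$, then $\mu_k>k$. Otherwise $\mu_k\ge r\Pr[\mathrm{Poi}(k)\le k-1]\ge cr$. In either case $\mu_k\ge c\min(r,k)$, and $r>s>k-1$.

Call a column *light* if its degree lies in $[1,k]$. Light columns have density at least $\alpha\mu_k/k$. For $\Theta\ge1$, set $x_j=1/\Theta$ at light columns all of whose neighbors have at most $\Theta$ light neighbors, and $x_j=0$ elsewhere. This rule is feasible. A union bound gives

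$$\operatorname{val}(x)\ge\frac{\alpha\mu_k}{k\Theta}\Big(1-k\Pr[1+\mathrm{Poi}(\mu_k)>\Theta]\Big).$$

For $\Theta=1+2k\mu_k$, Markov's inequality shows that this is at least $\alpha\min(1,\mu_k)/(6k^2)\ge c\kappa^*/k^2$. This gives (a) unless $k$ is large.

Let $k$ be large, so that $\mu_k\ge ck$. With $\Theta=1+(1+\epsilon)\mu_k$, the Chernoff bound gives $\operatorname{val}(x)\ge\alpha/((1+O(\epsilon))k)$.

Set $y_i=1/(k-d)$ on all rows, where $d=\lceil\epsilon k\rceil$. Only columns of degree in $[1,k-1-d]$ have a deficit. Their density is at most

$$\alpha\mu_{k-1-d}\le\alpha k\prod_{t=k-1-d}^{k-2}\frac t{k-1}\le\alpha k\,e^{-d^2/(2k)}\le\frac{\alpha\epsilon}k.$$

Thus $\Psi(y)\le(1+O(\epsilon))\alpha/k$, which gives (b). □
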